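# Bounding the worst-case cost of the sum-of-items format in disease progression scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical progression scales add up item scores. Benesh et al. recently optimized the non-negative weights of such a sum for *consistency*, the fraction of same-patient visit pairs in which the later visit scores higher. We ask what the format itself can cost. Suppose that some monotone function of the answers, not necessarily a sum, is perfectly consistent. How consistent must the best weighted sum be?

For $n$ patients and $q$ questions with $n\le \log q/\log\log q$, we show that the worst case is $\Theta(1/(\sqrt n\log q))$. For $n\ge q$ it is $\Theta(1/q)$, which a single question already achieves. In between, we determine it up to a factor $O(\log\log q)$ when $n\le(\log q)^{3/2}$, and up to a factor $O(\sqrt{\log q\log\log q})$ otherwise. The guarantees do not depend on the numbers of visits or answer levels. They persist, up to constants, if the monotone function has only a fixed positive consistency.

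## 1 Introduction

Parkinson's disease is commonly assessed with the MDS-UPDRS, a questionnaire whose answers are summed [1]. Benesh, Alcalay, Mirelman and Shamir [2] gave each increment of each answer its own non-negative weight, and chose the weights so that scores tend to rise over time. On held-out data, consistency rose from about 61% to about 74%. They also proved that maximizing consistency with binary weights is NP-hard.

Their approach combines two ideas: the true disease state increases over time, and it should be measured by a weighted sum. The first does not imply the second. Severity might depend on combinations of symptoms, and then no choice of weights need follow it. It has long been known that some monotone orders have no additive representation [3, 4]. Kitch and Shah [5] recently exhibited monotone functions for which additive models misrank a constant fraction of comparisons. These results do not say how much of the order a sum is guaranteed to recover.

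Here we study that guarantee for longitudinal data. An easy argument gives $1/q$: if severity rises then some answer rises, so one question accounts for a $1/q$ fraction of the pairs. We show that for few patients the true guarantee is exponentially larger. The reason is that consistency counts *all* pairs of a patient's visits. An item that rises between two distant visits must also rise between many other pairs, and these contributions can be accumulated over items and over patients.

## 2 Results

Logarithms are to base 2. We assume $q\ge4$ and write $\ell=\log q$. An *index* is a function of the answers. It is *monotone* if raising an answer never lowers it. A *scale* is a non-negative weighted sum of items, as in [2]. Full definitions are in Section 4.1.

### 2.1 A guarantee for weighted sums

**Theorem 1.** For every $\rho\in(0,1]$ there is $c_\rho>0$ with the following property. If some monotone index has consistency at least $\rho$ on a dataset with $n$ patients and $q$ questions, then some scale has consistency at least
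$$\frac{c_\rho}{\sqrt n\,\ell+n\sqrt{\ell\log\ell}}.$$

Patients may have different numbers of visits, and questions may have any finite numbers of levels. The scale can be taken to be lexicographic: it compares two visits by the first item, in a fixed list, on which they differ.

### 2.2 The worst case

Let $\Phi(n,q)$ be the infimum of the consistency of the best scale, over all datasets with $n$ patients and $q$ questions on which some monotone index has consistency 1.

**Theorem 2.** There are absolute constants $c,C>0$ for which $\Phi(n,q)$ satisfies the bounds in Table 1. The upper bounds hold even with yes/no questions.

| Number of patients | Lower bound | Upper bound |
|---|---|---|
| $n\le \ell/\log\ell$ | $c/(\sqrt n\,\ell)$ | $C/(\sqrt n\,\ell)$ |
| $\ell/\log\ell\le n\le\ell^{3/2}$ | $c/(n\sqrt{\ell\log\ell})$ | $C\sqrt{\log\ell}/(n\sqrt\ell)$ |
| $\ell^{3/2}\le n\le q$ | $c/(n\sqrt{\ell\log\ell})$ | $C/n$ |
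| $n\ge q$ | $1/q$ | $C/q$ |

Table 1: Worst-case consistency of the best scale when a perfect monotone index exists.

Moreover, $\Phi(n,q)=(1+o(1))/q$ when $q$ and $n/q$ both tend to infinity.

### 2.3 A single patient

For $n=1$ and yes/no questions, the result is a statement about sets. Take a sequence of subsets of a $q$-element set in which no set is contained in an earlier one. Then some lexicographic order increases on an $\Omega(1/\log q)$ fraction of its pairs. For some such sequences, no non-negative weighting does better than $O(1/\log q)$.

## 3 Discussion

**Contributions and key findings.** (1) Even for one patient with a perfect monotone index, the consistency of the best scale can tend to zero, but only logarithmically in $q$. (2) For $n\le\ell/\log\ell$, sharing one scale among $n$ patients costs a factor of order $\sqrt n$ in the worst case. Fitting only one of the patients would cost a factor $n$. (3) The square-root law ends near $n=\log q$, as the second row of Table 1 shows.

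**Implications for scale design.** Monotone progression alone does not ensure that a good scale exists. The cohort of [2] has more patients than questions, and in that range nothing beyond the order $1/q$ is guaranteed. The high consistency found there reflects additional structure in the data.

**Other approaches.** Kraft, Pratt and Seidenberg [3] and Scott [4] studied when an order has an exact additive representation. The closest quantitative result we know is that of Kitch and Shah [5]. It gives a constant ranking error for generalized additive models on a full grid of answers. We consider arbitrary visit sequences and non-negative weights. In this setting the error can tend to 1, and we bound its rate from both sides. Weak approximation of monotone Boolean functions by simple rules is known under the uniform distribution [6], whereas our guarantee assumes no distribution. Schmitt and Martignon [7] studied the complexity of fitting lexicographic rules to given comparisons.

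**Limitations and future work.** These are worst-case, asymptotic results, and the constants are not intended for clinical use. In the extremal datasets, most items that change tend to improve over time. Non-negativity is essential, since with signed weights a generic vector or its negative orders at least half the pairs of distinct visits correctly. Lexicographic weights vary exponentially, so Theorem 1 does not cover a fixed bound on integer weights. The gaps in the two middle rows of Table 1 remain open.

## 4 Methods

### 4.1 Data and encoding

Each question has finitely many ordered answers. An *item* is a question together with a threshold. It is *on* at a visit if the answer reaches the threshold, and *off* otherwise. A visit is thus a binary vector $\mathbf v$, and a scale assigns it the score $\mathbf w\cdot\mathbf v$, where $\mathbf w\ge0$.

Each patient has a sequence of at least two visits. A *proper pair* consists of an earlier and a later visit of one patient. It is *consistent* for an index if the later visit has a strictly larger value. *Consistency* is the fraction of all proper pairs that are consistent.

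A proper pair is *attainable* if some item is off at the earlier visit and on at the later one. Every pair that is consistent for a monotone index is attainable. This is the only property of the index used in Theorem 1.

### 4.2 Building a scale

We repeatedly merge sets of items that have similar statistics. If a merged set is non-constant on many visits, its items can be ordered to make many nearby pairs consistent. We add those items to the scale and discard the visits they spoil. Either this accumulates enough consistency, or we reach a bounded number of sets, each almost constant on almost every visit of some patient. The second outcome contradicts the abundance of attainable pairs (Supplementary A.1–A.3).

### 4.3 Building extremal datasets

Each patient has a group of items that become exponentially rarer over time. The same items decline much faster in the other patients. Favoring one group therefore helps its own patient and harms the others. Balancing these effects gives the upper bounds (Supplementary A.4–A.6).

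# Appendices

## A Supplementary text

### A.1 Terminology

For a patient with $T$ visits, place visit $j$ at time $(j-\frac12)/T$. A set $U$ of these visits has *mass* $|U|=\#U/T$, and each proper pair has mass $1/T^2$. The *gain* of a scale on a set of patients is the total mass of their consistent pairs.

A *list* is a sequence of items, with repetitions ignored. It defines the lexicographic scale with weights $2^{-1},2^{-2},\dots$. Appending items to a list affects only the pairs that were tied.

A *block* is a non-empty set $Y$ of items. Its two *traces* in patient $p$ are:

- $\vee_p(Y)$, the set of visits at which some item of $Y$ is on;
- $\wedge_p(Y)$, the set of visits at which all items of $Y$ are on.

If $Y$ is an initial segment of a list, each visit in a trace of $Y$ scores strictly above each visit of that patient outside the trace.

A visit at time $t$ is *$\eta$-stray* for $U$ if it lies in $U$ and $t>|U|+\eta$, or lies outside $U$ and $t<|U|-\eta$. Part (ii) below is a variant of the Diaconis–Graham comparison between displacements and inversions [8].

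**Lemma 1.**

(i) The visits within distance $y$ on a given side of time $|U|$ have mass at most $2y$.

(ii) Suppose a list has gain at most $G$. Then the visits that are $\eta$-stray for a trace of some initial segment have total mass at most $2G/\eta$, summed over patients.

**Proof:** (i) Since $|U|$ is a multiple of $1/T$, the $k$-th visit on either side is at distance $(k-\frac12)/T\ge k/(2T)$.

(ii) A stray visit $j\in U$ has at least $j-\#U\ge\eta T$ earlier visits outside $U$. A stray visit $j\notin U$ has at least $\#U-(j-1)\ge\eta T$ later visits in $U$. So every stray visit lies in at least $\eta T$ consistent pairs, and each pair is counted at most twice. ■

### A.2 Merging blocks

Consider $M$ patients, some of whose visits are designated *live* and the rest *dead*. Let $h_p(Y)$ be the mass of the live visits in $\vee_p(Y)\setminus\wedge_p(Y)$. The *width* of $Y$ is $(\sum_p h_p(Y)^2)^{1/2}$. Removing patients or declaring visits dead cannot increase it.

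**Lemma 2.** Let $\lambda\ge2$ be an integer, and suppose every list has gain at most $G$ on the $M$ patients, where
$$M\le\frac{\lambda}{32\log\lambda},\qquad 3\lambda^{-3/2}\le\theta\le1,\qquad G\le\frac{\theta^3\sqrt M}{240\lambda}.$$
Take at most $2^\lambda$ disjoint blocks, each of width at most $H\le1$. After declaring further visits of total mass at most $\theta M$ dead, we can merge these blocks into at most $2^{\lambda/2}$ blocks, each of width at most $H+\theta$.

**Proof:** Put $\eta=M^{-1/2}$ and $\xi=\lambda^{-3}$. The hypotheses give
$$\xi\le\eta,\qquad \lambda\xi\sqrt{2M}\le\theta/10,\qquad 16G/\eta\le\theta/10.\tag{1}$$
Call a proper pair *close* if both visits are live and their times differ by at most $4\eta$.

*Step 1: merging.* The *signature* of a block records the mass and the live mass of each of its $2M$ traces, rounded down to multiples of $\xi$. The number of possible signatures is
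$$\Pi=(\lambda^3+1)^{4M}\le\lambda^{16M}\le2^{\lambda/2}.$$
In one round, form as many disjoint pairs of blocks with equal signatures as possible, and replace each pair by its union. This turns $B$ blocks into at most $(B+\Pi)/2$. After $\lambda$ rounds at most $\Pi$ blocks remain. Each is the root of a binary tree of depth at most $\lambda$ whose leaves are original blocks.

*Step 2: a wide root yields consistent close pairs.*

**Claim:** If a root $Y$ has width $H+y$ with $y>\theta$, then some ordering of $Y$ makes close pairs of total mass at least $y^2/(16\lambda)$ consistent.

Walk from the root to a leaf, choosing each child with probability $1/2$. List the items of the leaf, followed by those of the unchosen siblings from the bottom up. Every node on the path is then an initial segment of the list.

A *channel* is a patient together with one of $\vee,\wedge$. Fix a channel and an internal node on the path. Let $U$ be its trace and $U',U''$ the traces of its children. Put $D'=U'\setminus U''$ and $D''=U''\setminus U'$.

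A visit is *new* at this node if it lies in exactly one of $U$ and the chosen child's trace. Given the node, the set of new visits is $D'$ or $D''$, each with probability $1/2$. Traces along the path are nested, so a visit is new at most once per channel.

A pair with one visit in $D'$ and the other in $D''$ is *won* if its later visit lies in the chosen child's trace. This has probability $1/2$, and a won pair is consistent. In a $\vee$-channel its earlier visit is new, and in a $\wedge$-channel its later visit is new. Hence a pair is won at most once per channel, and at most twice in all. Summing over channels and nodes on the path,
$$\mathbb E\sum|D'||D''|\le4G.\tag{2}$$

Let $I$ be the smallest interval containing $|U|,|U'|,|U''|$. Call a visit of $D'\cup D''$ *lost* at this node and channel in either of two cases.

- We have $\min(|D'|,|D''|)\ge\eta$. Then $|D'|+|D''|\le2|D'||D''|/\eta$. By (2), the expected total mass lost in this way is at most $8G/\eta$.
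- Its time is more than $\eta$ away from $I$. With probability $1/2$ it is new, and then it is $\eta$-stray for $U$ or for the chosen child's trace. By Lemma 1(ii), with two channels per patient, the expected total mass lost in this way is at most $2\cdot2\cdot2G/\eta$.

Outside the first case, equality of signatures shows that $I$ has length $\max(|D'|,|D''|)\le\eta+\xi\le2\eta$. Thus any two live visits of $D'\cup D''$ that are not lost form a close pair.

Let $\delta$ be the live mass of the new visits, and $e$ the lost mass. The live masses of $D'$ and $D''$ differ by at most $\xi$. So each contains live, non-lost visits of mass at least $(\delta-\xi-e)_+$, whichever child is chosen. Write $\delta_c,e_c$ for the sums along the path in channel $c$. The expected mass of consistent close pairs is at least
$$\frac14\,\mathbb E\sum(\delta-\xi-e)_+^2\ \ge\ \frac1{4\lambda}\,\mathbb E\sum_c(\delta_c-\lambda\xi-e_c)_+^2,\tag{3}$$
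where the inequality is Cauchy–Schwarz along the path.

We have $h_p(Y)=h_p(\text{leaf})+\delta_{p,\vee}+\delta_{p,\wedge}$, so $\|(\delta_c)\|_2\ge y/\sqrt2$ on every path. By (1), the vector $((\delta_c-\lambda\xi-e_c)_+)_c$ has expected Euclidean norm at least
$$y/\sqrt2-\lambda\xi\sqrt{2M}-16G/\eta\ \ge\ y/2.$$
Jensen's inequality and (3) prove the claim.

*Step 3: accumulating the gain.* Maintain a master list, initially empty, under which all close pairs are tied. Perform Step 1, and stop if all roots have width at most $H+\theta$. Otherwise append the list given by the claim. The gain of the master list rises by at least $y^2/(16\lambda)$.

In each patient, put $a=|\wedge_p(Y)|$ and $b=|\vee_p(Y)|\ge a$. Keep a visit live only if it lies in $\wedge_p(Y)$ and precedes time $a$, or lies outside $\vee_p(Y)$ and follows time $b+4\eta$. Visits of the same kind agree on $Y$, and visits of different kinds are not close. So all close pairs are again tied.

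Each visit just declared dead is counted by $h_p(Y)$, or is $\eta$-stray for a trace of $Y$, or has its time in $[a,a+\eta]\cup[b-\eta,b+4\eta]$. By Lemma 1, their total mass is at most
$$\sqrt M(H+y)+2G/\eta+12\eta M\ \le\ \sqrt M(14+y)\ \le\ 15\sqrt M\,y^2/\theta^2.$$
This is at most $240\lambda\sqrt M/\theta^2$ times the increase in gain.

Now repeat, starting again from the original blocks. The process ends, because each repetition adds a consistent pair. The master list has gain at most $G$, so the total mass declared dead is at most $240\lambda\sqrt M\,G/\theta^2\le\theta M$. ■

### A.3 Proof of the guarantee

**Lemma 3.** For every $\rho\in(0,1]$ there is $c>0$ with the following property. Take $N$ patients, where $1\le N\le\ell/\log\ell$, each having at least a $\rho$ fraction of attainable pairs. Then some list has gain at least $c\sqrt N/\ell$ on them.

**Proof:** Put $\gamma=\rho/100$ and $\varepsilon=\gamma/12$.

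*Selecting items.* Fix a patient and a question. The sets of visits at which its items are on form a chain. Classify the items by $\lfloor\text{mass}/\gamma\rfloor$. From each class, retain one item with the smallest set and one with the largest. Over all patients and questions, at most $4q^2/\gamma$ items are retained.

*Parameters.* Choose a power of two $\lambda_0\ge2$ such that $\lambda\ge64\log\lambda$ and $\varepsilon/\lambda\ge3\lambda^{-3/2}$ for all $\lambda\ge\lambda_0$. Put $B=2^{\lambda_0/2}$. Let $L$ be a power of two in $[C_1\ell,2C_1\ell)$, where $C_1$ depends only on $\rho$ and is large enough that
$$L\ge\lambda_0,\qquad 2^L\ge\frac{4q^2}{\gamma},\qquad N\le\frac L{64\log L},\qquad \sqrt L\ge\frac{2B}{\gamma^2}.$$
Suppose, for a contradiction, that every list has gain at most $G=\varepsilon^3\sqrt N/(240L)$.

*Repeated merging.* Start with all visits live and with the retained items as singleton blocks, which have width zero. For $\lambda=L,L/2,\dots,\lambda_0$, set
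$$M_\lambda=\lceil N\lambda/L\rceil,\qquad \theta_\lambda=\varepsilon\max\{(\lambda/L)^{1/6},1/\lambda\}.$$
At each stage, keep the $M_\lambda$ remaining patients with the least dead mass and apply Lemma 2. Its hypotheses hold because
$$M_\lambda\le\frac{\lambda}{64\log\lambda}+1\le\frac\lambda{32\log\lambda},\qquad \frac{\theta_\lambda^3\sqrt{M_\lambda}}{240\lambda}\ge G,\qquad \sum_\lambda\theta_\lambda\le12\varepsilon=\gamma.$$
Each stage raises the largest width and the average dead mass by at most $\theta_\lambda$. We end with at most $B$ blocks of width at most $\gamma$, and with a patient $p$ whose dead mass is at most $\gamma$.

*Counting attainable pairs.* Call a visit of $p$ *regular* if it is live and is not $\gamma$-stray for any trace of a final block. Apply Lemma 1(ii) to one list per block. Since $G\le L^{-1/2}$, the irregular visits have mass at most $\gamma+2BG/\gamma\le2\gamma$.

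For a final block $Y$, put $a_Y=|\wedge_p(Y)|$, $b_Y=|\vee_p(Y)|$ and $I_Y=[a_Y-\gamma,b_Y+\gamma]$. A regular visit in $(a_Y+\gamma,b_Y-\gamma)$ is counted by $h_p(Y)$. By Lemma 1(i), the visits in $I_Y$ therefore have mass at most $\gamma+2\gamma+8\gamma=11\gamma$.

Consider an attainable pair of regular visits at times $s<t$. Some item is off at $s$ and on at $t$. The smallest retained item of its class is also off at $s$, and the largest is also on at $t$. Let $Y$ and $Y'$ be the blocks containing these two items.

Regularity gives $s\ge a_Y-\gamma$ and $t\le b_{Y'}+\gamma$. The masses of the two items differ by at most $\gamma$, so $a_{Y'}\le b_Y+\gamma$. Hence $[s,t]\subseteq I_Y\cup I_{Y'}$. If $p$ has $T$ visits, the two visits are thus at most $22\gamma T$ positions apart.

Including pairs with an irregular visit, $p$ has at most $24\gamma T^2<\rho T^2/4\le\rho\binom T2$ attainable pairs. This is a contradiction. ■

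**Proof of Theorem 1:** At least a $\rho$ fraction of all proper pairs are attainable. So the patients with attainable fraction at least $\rho/2$ together hold at least a $\rho/2$ share of the proper pairs. Let their shares be $\omega_1\ge\omega_2\ge\cdots$. Put $N^*=\lfloor\ell/\log\ell\rfloor\ge\ell/(2\log\ell)$, and let $\alpha$ be the best consistency of a list.

A patient's fraction of consistent pairs is at least the gain on that patient. Lemma 3, applied with $\rho/2$ to the first $\min(i,N^*)$ patients, gives $\alpha\ge c\,\omega_i\sqrt{\min(i,N^*)}/\ell$. Therefore
$$\frac\rho2\le\sum_i\omega_i\le\frac{\alpha\ell}{c}\Big(2\sqrt n+\frac n{\sqrt{N^*}}\Big),$$
which is the required bound. ■

### A.4 Extremal datasets with two visits per patient

**Observation:** Suppose that distinct visit vectors in a dataset are incomparable coordinatewise, and that each vector occurs with only one visit number. Let $F(\mathbf v)$ be the largest visit number of an observed vector $\mathbf v'\le\mathbf v$, or 0 if there is none. Then $F$ is monotone and has consistency 1.

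**Lemma 4.** If $k+2\lceil\log k\rceil\le q$, then $\Phi(n,q)\le1/k+1/n$.

**Proof:** Assume $k\ge2$, as otherwise the bound is trivial. Divide the patients as evenly as possible into $k$ types, and use $k$ yes/no questions as follows. A patient of type $a$ has two visits. At the first, all of these items except $a$ are on. At the second, only $a$ is on.

At both visits, $2\lceil\log k\rceil$ further items record a binary code for $a$ and its complement. Any remaining questions are constant. The observation applies.

Type $a$ is consistent only if $w_a>\sum_{b\le k,\,b\ne a}w_b$. This holds for at most one type, hence for at most $\lceil n/k\rceil$ patients. ■

### A.5 Extremal datasets with long follow-up

Given items with non-negative weights, let $W(\pi)$ be the weight of a random subset that includes each item independently with probability $\pi$. Different such variables below are independent.

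**Lemma 5.** For $\pi,\pi'\in(0,1]$:

(i) $\Pr[W(\pi')>W(\pi)]\le\pi'/\pi$.

(ii) $\Pr[2W(\pi')>W(\pi)]\le4\pi'/\pi$.

(iii) If $\mu$ is a median of $W(\pi)$, then $\Pr[W(\pi')>\mu]\le2\pi'/\pi$ and $\Pr[W(\pi')<\mu]\le2\pi/\pi'$.

**Proof:** (i) Assume $\pi'\le\pi$, and put $R=\lfloor\pi/\pi'\rfloor$. A $\pi$-subset can be coupled to contain $R$ independent $\pi'$-subsets. The event then makes a specified one of $R+1$ independent, identically distributed weights the strict maximum. Its probability is at most $1/(R+1)\le\pi'/\pi$.

(ii) Split the $\pi$-subset at random into two $\pi/2$-subsets. The event makes $W(\pi')$ exceed the weight of one of them. Apply (i) to each.

(iii) Use (i), independence, and the bounds $\Pr[W(\pi)\le\mu]\ge\frac12$ and $\Pr[W(\pi)\ge\mu]\ge\frac12$. ■

**Construction.** Let $q$ be large, $n\le\ell^2$, and $K\ge1$ an integer. Put
$$r=\lfloor q/n\rfloor-1,\quad u=r^{1/8},\quad \beta=\ln u,\quad Q=\lceil\ell^3\rceil,\quad J=\lceil4\log(n+1)\rceil.$$
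Then $\beta=\Theta(\ell)$, and $u$ exceeds every fixed power of $\ell$.

There are $n$ groups of $r$ yes/no items, with group $p$ belonging to patient $p$. Divide each patient's time interval $[0,1)$ into $K$ equal *windows* and, separately, into $Q$ equal *cells*. Each group $g\ne p$ is designated either *soft* or *hard* for $p$. A random visit of $p$ at time $t$ has independent items, as follows.

- An item of group $p$ is on with probability $u^{-5-t}$.
- A soft group is assigned one window of $p$. Its items are on before that window and off after it. At relative position $y\in[0,1)$ inside the window, each is on with probability $u^{-2-y}$.
- Each item of a hard group is assigned a *cut* at the midpoint of a cell of $p$. It is on exactly before its cut.

Given an ordering of the groups, call a window of $p$ *open* if it is assigned to no group that precedes group $p$.

**Lemma 6.** The designations, windows and cuts can be chosen so that:

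(a) Every ordering leaves $O(K^2+KJ^2)$ open windows in total.

(b) For every set $S$ of $J$ groups, fewer than $J$ patients outside $S$ have no hard group in $S$.

(c) For every group $g$ and every set of at least $2Q\ln r$ cells of patients for which $g$ is hard, fewer than $u/4$ items of $g$ have no cut in these cells.

**Proof:** Make all choices independently and uniformly.

(a) Take $k\in\{K,2K,4K,\dots\}$ and disjoint sets $S,S'\subseteq\{1,\dots,n\}$ with $\#S=k$ and $\#S'\le k$. Let $X$ count the windows of patients in $S'$ that are assigned to no group in $S$. Any $j$ specified windows all have this property with probability at most $e^{-kj/(2K)}$. Put $z=e^{k/(4K)}$. Expanding $z^X$ over sets of windows gives
$$\mathbb E z^X\le(1+ze^{-k/(2K)})^{kK}\le e^{kK/z}.$$
By Markov's inequality,
$$X\le4K^2e^{-k/(4K)}+16K\ln(n+1)$$
except with probability $(n+1)^{-4k}$. There are at most $(n+1)^{2k}$ choices of $S,S'$, so all these bounds hold with probability at least $2/3$.

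Given an ordering, the first $K$ patients contribute at most $K^2$ open windows. For the rest, let $S$ be the first $k$ groups and $S'$ the next $k$ (or all that remain), and sum over $k$.

(b) The failure probability is at most $n^{2J}2^{-J^2}\le2^{-8}$.

(c) An item avoids a given set of at least $2Q\ln r$ cells with probability at most $r^{-2}$. The failure probability is at most $n2^{nQ}r^{-u/4}=o(1)$. ■

Fix such a choice. Let $c_p(\mathbf w)$ be the probability that, of two independent visits of $p$ at uniformly random times, the later one scores strictly higher.

**Lemma 7.** Put $m=\min\{n,\ J\ell+nJ/K\}$. For every $\mathbf w\ge0$,
$$\sum_pc_p(\mathbf w)=O\Big(\frac{K+J^2+m/K}{\ell}\Big).$$

**Proof:** Write $W_g$ for the variable $W$ of group $g$. For a visit of $p$ at time $t$, let $X_t$ be the score contributed by group $p$. Let $Z_t$ be the score contributed by the groups assigned to the window containing $t$.

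Fix times $s<t$ and put $d=t-s$. By the construction, a consistent pair must satisfy
$$X_t>X_s+Z_s\quad\text{(different windows)},\qquad X_t+Z_t>X_s+Z_s\quad\text{(same window)}.\tag{4}$$

*Effect of soft groups.* Let $\mu_g$ be a median of $W_g(u^{-4})$, and order the groups by decreasing $\mu_g$.

Suppose the window of $s$ is open. By Lemma 5(i), $\Pr[X_t>X_s]\le e^{-\beta d}$. If $t$ is in the same window, also $\Pr[Z_t>Z_s]\le e^{-K\beta d}$.

Suppose it is not open. Then it is assigned to a group $g$ with $\mu_g\ge\mu_p$. By Lemma 5(iii), $X_t\le\mu_p$ except with probability $2/u$. Likewise, at any given time in that window, $Z\ge\mu_p$ except with probability $2/u$. Outside these exceptions, (4) fails for different windows and implies $2Z_t>Z_s$ for the same window.

Using Lemma 5(ii), in all cases the probability of consistency is at most
$$4/u+\mathbf 1[\text{window of }s\text{ open}]\,e^{-\beta d}+4\cdot\mathbf 1[\text{same window}]\,e^{-K\beta d}.\tag{5}$$

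*Effect of hard groups.* Let $\nu_g$ be a median of $W_g(1/u)$. Let $S$ consist of the $\min(J,n)$ groups with the largest $\nu_g$. Call $p$ *exceptional* if $p\in S$ or no group of $S$ is hard for $p$. By Lemma 6(b), there are at most $2J$ exceptional patients.

For every other patient, choose a hard group $g(p)\in S$. Call a cell of $p$ *light* if the items of $g(p)$ cut in that cell weigh less than $n\nu_{g(p)}$ in total.

Each $g\in S$ accounts for fewer than $2Q\ln r$ light cells. This is clear if $\nu_g=0$. Otherwise, truncate the weights of $g$ at $\nu_g$. A $1/u$-subset has truncated weight at least $\nu_g$ with probability at least $1/2$, so the total truncated weight is at least $u\nu_g/2$. The items cut in these light cells weigh at most $n^2Q\nu_g\le u\nu_g/4$. Thus at least $u/4$ items avoid all of them, and Lemma 6(c) applies.

Call a time $s$ of a non-exceptional patient *shielded* if its window is assigned to no group of $S$, and the cell after the one containing $s$ exists and is not light. Over all patients, the unshielded times have total length at most
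$$\min\{n,\ 2J+nJ/K+n/Q+2J\ln r\}=O(m).$$

Suppose $s$ is shielded, $t$ is in the same window, and $d\ge2/Q$. Between $s$ and $t$, group $g(p)$ loses weight at least $n\nu_{g(p)}$. Each group contributing to $X_t+Z_t$ lies outside $S$, and its items are on with probability at most $u^{-2}$. By Lemma 5(iii), it contributes at most $\nu_{g(p)}$ except with probability $2/u$. No other group's contribution can increase, so the pair is consistent with probability at most $2n/u$.

Together with (5), this bounds the probability of consistency by
$$4n/u+\mathbf 1[d<2/Q]+\mathbf 1[\text{window of }s\text{ open}]\,e^{-\beta d}+4\cdot\mathbf 1[s\text{ unshielded}]\,e^{-K\beta d}.$$
Integrate over $s<t$ with density 2, sum over $p$, and use Lemma 6(a). The result is
$$O\Big(\frac{n^2}u+\frac nQ+\frac{K^2+KJ^2}{K\beta}+\frac m{K\beta}\Big).$$
The first two terms are $O(1/\ell)$, which proves the lemma. ■

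**Lemma 8.** For $n\le\ell^2$ and large $q$, we have $\Phi(n,q)=O\big((K+J^2+m/K)/(n\ell)\big)$.

**Proof:** For each patient, draw $T=q^3$ independent visits at uniform times and sort them by time. Add $n$ identifying items, the $p$-th being on exactly at the visits of $p$. This uses $nr+n\le q$ questions. Keep the rest constant.

For two visits of $p$, in either order, each item of group $p$ is on in the first and off in the second with probability at least $u^{-6}/2$. Hence all visits are pairwise incomparable, except with probability at most $nT^2e^{-u^2/2}=o(1)$. In that case the observation of A.4 gives a perfect monotone index.

We use the following form of the Vapnik–Chervonenkis inequality [9]. For $k$ independent, identically distributed vectors $\mathbf z$ in $\mathbb R^q$, the empirical frequency of $\mathbf w\cdot\mathbf z>0$ differs from its probability by an amount whose supremum over $\mathbf w$ has expectation $O(\sqrt{q/k})$.

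Apply this to the later-minus-earlier differences of $\lfloor T/2\rfloor$ disjoint pairs of the unsorted visits. Averaging over all such pairings gives the patient's fraction of consistent pairs. (This is Hoeffding's averaging argument, used for ranking in [10].) By convexity of the supremum and Markov's inequality, with probability at least $1/2$ every $\mathbf w\ge0$ has consistency at most $\frac1n\sum_pc_p(\mathbf w)+O(1/q)$. Lemma 7 completes the proof. ■

### A.6 Proof of the worst-case bounds

**Proof of Theorem 2:** The first three lower bounds follow from Theorem 1 with $\rho=1$. For the fourth, every proper pair is attainable, so some question increases on at least a $1/q$ fraction of them. Give weight 1 to its items and weight 0 to all others.

For the first two upper bounds we may assume $q$ is large, by adjusting $C$. If $n\le\ell$, take $K=\lceil\sqrt n\rceil$ in Lemma 8. Since $m\le n$ and $J^2=O(\sqrt n)$, we get $\Phi(n,q)=O(1/(\sqrt n\,\ell))$. This proves the first row, and the second row when $n\le\ell$.

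If $\ell\le n\le\ell^{3/2}$, take $K=\lceil\sqrt{\ell\log\ell}\rceil$. Then $J=O(\log\ell)$ and $m=O(\ell\log\ell)$, so $\Phi(n,q)=O(\sqrt{\log\ell}/(n\sqrt\ell))$.

The last two upper bounds follow from Lemma 4 with $k=\lfloor q/3\rfloor$. Taking $k=q-2\lceil\ell\rceil$ instead gives $\Phi(n,q)=(1+o(1))/q$ when $q$ and $n/q$ tend to infinity. ■
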